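# Lipschitz Approximation and Domain Shift in Latent Space with Transformers of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for latent generative models use networks that approximate a Lipschitz map and are themselves Lipschitz. The known constructions have size exponential in the dimension. We ask what remains true at polynomial size, for Gaussian latent variables and a fixed error per coordinate. We first show that the Lipschitz property is lost. Under the tensor PCA conjecture, for every $\delta>0$ there are 1-Lipschitz maps into $\mathbb R^n$ that small networks approximate well, but only with Lipschitz constant at least $n^{1/4-\delta}$. We then show, unconditionally, that stability under domain shift survives. Any bounded predictor that is close to an unknown Lipschitz map under the Gaussian law can be made accurate under all input laws at once, using polynomially many calls and no data. The additional error is of the order of the square root of the relative entropy, and also of the Wasserstein-2 distance up to the square root of a logarithm. As a result, a decoder that is stable under domain shift can be trained in time polynomial in both the latent and the ambient dimension.

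## 1 Introduction

Most large generative models produce a latent code and pass it to a pre-trained decoder. The decoder is then used on a distribution that it was not trained on, because the target data differ from the pre-training data and because the latent sampler is inexact. A small training loss says nothing about such inputs.

Jiao et al. (2024) overcame this difficulty in their analysis of latent flow matching. They proved that transformers approximate smooth maps with a Lipschitz constant that does not depend on the accuracy. From this they bounded the generation error by the reconstruction error and the Wasserstein-2 domain shift. Their networks have about $\varepsilon^{-d}$ parameters for a $C^1$ map of $d$ variables, and they name the curse of dimensionality as a problem for future work. Latent spaces in use have thousands of coordinates, so exponential dependence on the latent dimension is already prohibitive.

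Without a Lipschitz constraint, exponential size is unnecessary. Under the Gaussian law, a truncated Hermite expansion approximates any 1-Lipschitz map to error $\varepsilon$ per coordinate with $d^{O(1/\varepsilon^2)}$ terms; see Bizeul and Klartag (2025). However, such a polynomial can be very inaccurate after a small change of the input law. Two questions follow. Can the Lipschitz property be kept at polynomial size? If it cannot, can the guarantee under domain shift be kept?

Several works bear on the first question. Murari et al. (2026) prove that 1-Lipschitz networks are universal for vector-valued Lipschitz maps, and Lange et al. (2026) study proper learning of Lipschitz functions. Bubeck et al. (2019) and Degwekar et al. (2019) show that robust classification can be computationally hard for specially constructed input distributions. Goldwasser et al. (2022) hide backdoors in weights that look random. We know of no earlier lower bound on the Lipschitz constant of general polynomial-size approximants under Gaussian inputs.

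The second question concerns repairing a given predictor. Randomized smoothing (Cohen et al., 2019) and diffusion purification (Nie et al., 2022) add isotropic noise to the input. Lipschitz filters (Jha and Raskhodnikova, 2013) enforce the constraint exactly, with a number of queries exponential in the dimension. Closest to our method is the computational concentration of measure of Etesami et al. (2020), which moves a random point into a large set given by a membership oracle. In our setting the point comes from an unknown shifted law, and we cannot test whether the predictor is correct at a point.

In this paper, we answer the first question negatively under a standard hardness conjecture, and the second positively without any conjecture.

### 1.1 Main contributions

- We prove that Lipschitz-preserving approximation fails at polynomial size, assuming that tensor PCA is hard (Theorem 4). At a fixed accuracy, the Lipschitz constant must grow like the output dimension to the power $1/4-\delta$. The hard map is a tensor contraction. The bound covers every efficiently computable architecture, however its weights are found.

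- We give a black-box procedure that makes a predictor stable under all domain shifts at once (Theorem 8). Its overhead is a polynomial of fixed degree. For maps from $\mathbb R^d$ to $\mathbb R^d$, it tolerates shifts whose relative entropy is a small multiple of $d$, as well as singular shifts.

- We show that every Lipschitz map has a stable transformer approximation of size $d^{\widetilde{\mathcal O}(1/\varepsilon^2)}$, which can be learned in comparable time (Theorems 6 and 11). For a frozen encoder with Gaussian latent law, this gives an end-to-end bound whose decoder training cost is polynomial in all dimensions (Theorem 12).

### 1.2 Organization

Section 2 fixes the setting. Section 3 states the two approximation theorems. Section 4 describes the stabilization procedure and the learning guarantee, and Section 5 applies them to latent generative models. All proofs are in the appendices.

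## 2 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For a map, $\|f\|_\pi$ is its $L^2(\pi)$ norm and $\nabla f$ is its Jacobian. All probability measures have finite second moments. We put $\pi_0=\mathcal N(0,I_d)$, let $G\sim\pi_0$, and write $H_\tau h(y)=\mathbb E\,h(y+\sqrt\tau G)$. The letter $C$ denotes absolute constants, and $C_r$ denotes constants that depend only on $r$.

For maps from $\mathbb R^d$ to $\mathbb R^{d'}$, let $d_*=\min\{d,d'\}$. A 1-Lipschitz map satisfies $\|\nabla f\|_F^2\le d_*$. By the Gaussian Poincaré inequality, its total variance under $\pi_0$ is at most $d_*$. We therefore measure errors on the scale $\sqrt{d_*}$.

### 2.1 Transformer networks

We use the transformers of Jiao et al. (2024). They consist of affine input and output maps, hardmax attention layers, and feedforward blocks
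$$Y\mapsto Y+W_2\operatorname{ReLU}(W_1Y+b_1)+b_2 .$$
Since $Y=\operatorname{ReLU}(Y)-\operatorname{ReLU}(-Y)$, every ReLU network is such a transformer of polynomially related size, with one token and zero attention weights. Our upper bounds use only this subclass. Our lower bound holds for a much larger class.

**Definition 1 (Efficient maps).** A sequence of maps $\phi_n$ is *efficient* if Boolean circuits of size $\operatorname{poly}(n,b)$ compute $\phi_n$ up to error 1 on inputs with $b$-bit coordinates.

This includes transformers of polynomial size with rational weights of polynomial bit length and $O(\log n)$ nonzero attention layers, since these can be evaluated exactly. The following assumption is used only in Theorem 4.

**Assumption 1 (Tensor PCA).** Fix any odd $r\ge3$. Let $w$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $\mathsf G\in(\mathbb R^n)^{\otimes r}$ have independent standard Gaussian entries. Then every sequence of polynomial-size circuits distinguishes $n^{(r-1)/4}w^{\otimes r}+\mathsf G$ from $\mathsf G$ with advantage $o(1)$.

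The model is due to Montanari and Richard (2014). Its conjectured computational threshold is the larger signal strength $n^{r/4}$, which is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019).

### 2.2 Pre-training

Let $\widetilde\gamma_1$ be the pre-training law and $\gamma_1$ the target law, both on $\mathbb R^D$ with $D\ge d$. The domain shift is $\Delta=W_2(\widetilde\gamma_1,\gamma_1)$. The next two assumptions are used only in Section 5.

**Assumption 2 (Normalized encoder).** We are given a $K_E$-Lipschitz encoder $\boldsymbol E:\mathbb R^D\to\mathbb R^d$ with $\boldsymbol E_\#\widetilde\gamma_1=\pi_0$. Moreover, $\|y\|_4\le\Gamma$ for $y\sim\widetilde\gamma_1$, where $\Gamma\ge1$.

**Assumption 3 (Compressibility).** There is a $K_D$-Lipschitz map $\boldsymbol D^*:\mathbb R^d\to\mathbb R^D$, with $K_D\ge1$, such that $\|\boldsymbol D^*\circ\boldsymbol E-\mathrm{id}\|^2_{\widetilde\gamma_1}\le\varepsilon_{\rm rec}$.

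The map $\boldsymbol D^*$ is unknown and need not be computable by a small network.

### 2.3 Flow matching

For a latent law $\pi$, take independent $X_0\sim\pi_0$ and $X_1\sim\pi$. Let $\pi_t$ be the law of $X_t=tX_1+\sqrt{1-t^2}X_0$. The flow matching velocity of $\pi$ is
$$v^*(x,t)=\mathbb E\Big[X_1-\tfrac{t}{\sqrt{1-t^2}}X_0\,\Big|\,X_t=x\Big]=\frac1t\nabla\log\frac{d\pi_t}{d\pi_0}(x).$$
We use it to measure the shift. Our algorithms never evaluate it.

**Definition 2 (Flow length).** The flow length of $\pi$ is $\ell(\pi)=\int_0^1 2t\,\|v^*(\cdot,t)\|_{\pi_t}\,dt$.

**Lemma 3.** *Let $\omega(x)=x\sqrt{1+\log(1+d/x^2)}$, which is increasing, with $\omega(0)=0$. Then*
$$W_2(\pi,\pi_0)\le\ell(\pi)\le\min\Big\{\sqrt{2\,\mathrm{KL}(\pi\,|\,\pi_0)},\ 6\,\omega\big(W_2(\pi,\pi_0)\big)\Big\}.$$

Appendix B.1 derives this from standard facts.

## 3 Approximation

We begin with the obstruction.

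**Theorem 4.** *Suppose Assumption 1 holds. For every $\delta\in(0,1/4)$ there are $\varepsilon>0$ and 1-Lipschitz maps $f_n:\mathbb R^{d}\to\mathbb R^n$, with $n\le d\le\operatorname{poly}(n)$, that have the following property. Every efficient sequence $\phi_n$ with $\|\phi_n-f_n\|_{\pi_0}\le\varepsilon\sqrt n$ satisfies*
$$\operatorname{Lip}(\phi_n)\ge n^{1/4-\delta}\qquad\text{for all large }n.$$

Appendix A contains the proof. The input consists of a tensor $A$ and a vector $x$. On typical inputs, $f_n$ is a constant multiple of the contraction of $A$ with $(x/|x|)^{\otimes r}$. We construct two nearby inputs whose contractions are opposite. Each input alone looks Gaussian to small circuits, so an efficient approximant must follow the contraction at both.

**Remark 5.** Some complexity assumption is needed for this example, because $f_n$ itself is efficient if $\mathrm{NP}\subseteq\mathrm{P/poly}$. The theorem concerns the true Lipschitz constant. It therefore applies to every method of enforcing that constant, including spectral normalization.

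In contrast, stability under domain shift is available at polynomial size. From now on, let
$$d_*^{-1/2}\le\varepsilon\le\tfrac12,\qquad K=\lceil2\varepsilon^{-2}\log(1/\varepsilon)\rceil .\tag{1}$$

**Theorem 6.** *Let $f:\mathbb R^d\to\mathbb R^{d'}$ be 1-Lipschitz with mean zero under $\pi_0$. There is a transformer $\phi$ of size $\operatorname{poly}(d^K,d')$ such that, for every probability measure $\pi$,*
$$\|\phi-f\|_\pi\le C\big(\varepsilon\sqrt{d_*}+\ell(\pi)\big).$$

The proof is in Appendix C. An approximant that is itself 1-Lipschitz would satisfy this bound with $W_2(\pi,\pi_0)$ in place of $\ell(\pi)$. By Lemma 3, we lose only the square root of a logarithm.

**Remark 7.** The exponent $K$ is optimal up to its logarithm, even without shift. For fixed small $\varepsilon$, scalar 1-Lipschitz functions have metric entropy $d^{\Omega(1/\varepsilon^2)}$ in $L^2(\pi_0)$ (Bizeul and Klartag, 2025, Theorem 1.5). Applying one such function to each of $d'\le\sqrt d$ disjoint blocks of coordinates shows that $d^{\Omega(1/\varepsilon^2)}$ bits are needed in Theorem 6.

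## 4 Stabilization and Generalization

Let $p:\mathbb R^d\to\mathbb R^{d'}$ be any measurable predictor with $|p|\le B$, where $B\ge1$. Fix $\sigma\in(0,1/2]$ and put $T=1-\sigma^2$. Define
$$q=H_{\sigma^2}p,\qquad\psi(y)=\min_{\|J\|_{\rm op}\le1}\|\nabla q(y)-J\|_F^2 .$$
Thus $\psi$ measures how far the singular values of $\nabla q$ exceed 1. For $0\le s\le T$, let
$$M_s=H_{T-s}[\nabla q^\top\nabla q],\qquad\Psi_s=H_{T-s}\psi,\qquad S_s=M_s+\nabla\Psi_s\nabla\Psi_s^\top .$$
The $d\times d$ matrix $S_s(y)$ can be estimated by calling $p$ at random points. Its large eigenvalues mark the directions in which the predictor is too sensitive.

On input $z$, the procedure is as follows.

1. Draw a Brownian bridge $(Y_s)_{0\le s\le1}$ from $0$ to $z$ and an independent Brownian motion $W'$. Set $\bar Y_0=0$.
2. Use a uniform grid $0=s_0<\dots<s_N=T$. At time $s_k$, compute a symmetric Monte Carlo estimate $\widehat S_k$ of $S_{s_k}(\bar Y_{s_k})$. Let $P_k$ be its spectral projector for eigenvalues above 5. For $s\in[s_k,s_{k+1}]$, set
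$$\bar Y_s=\bar Y_{s_k}+(I-P_k)(Y_s-Y_{s_k})+P_k(W'_s-W'_{s_k}).\tag{2}$$
3. Return $p(\bar Y_T+\sigma G)$.

The procedure walks from the origin toward the input and substitutes fresh noise in the sensitive directions. It needs the paths only at grid times. We call its expected output $\phi(z)$ the *stabilization* of $p$. Steering a random walk by adaptively chosen subspaces is a known device in discrepancy theory (Lovett and Meka, 2015) and is related to stochastic localization (Eldan, 2013).

**Theorem 8.** *The grid and the Monte Carlo sample sizes can be chosen so that one run uses $\operatorname{poly}(d,d',B,1/\sigma)$ calls to $p$ and matrix operations, and the following holds. For every 1-Lipschitz map $f$ and every probability measure $\pi$,*
$$\|\phi-f\|_\pi\le C\Big(\|p-f\|_{\pi_0}+\sqrt{\Psi_0(0)}+\sigma\sqrt{d_*}+1+\ell(\pi)\Big).\tag{3}$$
*Moreover, $\sqrt{\Psi_0(0)}\le\|p-f\|_{\pi_0}/\sigma$ and $\operatorname{Lip}(\phi)\le B/\sigma$. In particular, if $\|p-f\|_{\pi_0}\le\varepsilon^2\sqrt{d_*}$ and $\sigma=\varepsilon$, then*
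$$\|\phi-f\|_\pi\le C\big(\varepsilon\sqrt{d_*}+\ell(\pi)\big)\qquad\text{for every }\pi .\tag{4}$$

Appendix B.2 contains the proof. The procedure depends on neither $f$ nor $\pi$.

**Remark 9.** Apply (4) to $\pi_0$ conditioned on the set where the error is large. With Lemma 3, this gives
$$\pi_0\big\{|\phi-f|>C(\varepsilon\sqrt{d_*}+x)\big\}\le e^{-x^2}\qquad(x>0).$$
A predictor that is badly wrong on a small constant fraction of the inputs is thus corrected on all but an exponentially small fraction.

There is also a consequence for gradient penalties. If $p$ is Lipschitz, with any constant, Jensen's inequality gives $\Psi_0(0)\le\mathbb E\min_{\|J\|_{\rm op}\le1}\|\nabla p(G)-J\|_F^2$. With $\sigma=d_*^{-1/2}$, the bound (3) then involves only the error under $\pi_0$, this average penalty, the shift and an absolute constant.

**Remark 10.** Let $e_1$ denote the first coordinate vector and let $\pi=\mathcal N(\lambda e_1,I_d)$, so that $\ell(\pi)=\lambda$. The maps $0$ and $(z_1-\lambda/2)_+e_1$ agree outside a set of $\pi_0$-measure at most $e^{-\lambda^2/8}$, yet they differ by at least $\lambda/2$ in $L^2(\pi)$. The linear dependence on $\ell(\pi)$ in (3) is therefore necessary.

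The same shift defeats isotropic smoothing with noise of variance at most 1. Take $f=0$, $p=\sqrt{d_*}\,\mathbf 1\{z_1>\lambda/2\}e_1$ and $\lambda=C\sqrt{\log d_*}$. The smoothed predictor still has error of order $\sqrt{d_*}$ under $\pi$.

We now combine stabilization with polynomial regression.

**Theorem 11.** *Let $(Z,R)$ be a random pair in $\mathbb R^d\times\mathbb R^{d'}$ with $Z\sim\pi_0$ and $\|R\|_4\le\Gamma$, where $\Gamma\ge1$. Put $\bar f(z)=\mathbb E[R\mid Z=z]$. There is an algorithm that uses $\operatorname{poly}(d^K,d',\Gamma)$ samples and time and outputs a transformer $\widehat\phi$. With probability at least $0.9$, for every 1-Lipschitz map $f$ and every $\pi$,*
$$\|\widehat\phi-f\|_\pi\le C\Big(\varepsilon\sqrt{d_*}+\varepsilon^{-1}\|\bar f-f\|_{\pi_0}+\ell(\pi)\Big).$$

The proof is in Appendix C. No sample from $\pi$ is used, with or without labels.

## 5 End-to-end Error Analysis

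Draw $y_1,y_2,\dots$ from $\widetilde\gamma_1$ and apply Theorem 11 to the pairs $(\boldsymbol E(y_i),y_i/K_D)$. We take $\widehat{\boldsymbol D}=K_D\widehat\phi$ as the decoder. Here $d_*=d$.

**Theorem 12.** *Suppose Assumptions 2 and 3 hold. The decoder $\widehat{\boldsymbol D}$ is obtained with $\operatorname{poly}(d^K,D,\Gamma)$ samples, encoder calls and time. With probability at least $0.9$, the following holds for every target law $\gamma_1$. If $y\sim\gamma_1$ and $\widehat z$ is any random code with $\|\widehat z-\boldsymbol E(y)\|_2\le\eta$, then*
$$\|\widehat{\boldsymbol D}(\widehat z)-y\|_2\le C\Big(K_D\,\varepsilon\sqrt d+\varepsilon^{-1}\sqrt{\varepsilon_{\rm rec}}+\Delta+K_D\,\omega(\eta+K_E\Delta)\Big).\tag{5}$$
*In particular, if a latent sampler has output law $\widehat\pi$ with $W_2(\widehat\pi,\boldsymbol E_\#\gamma_1)\le\eta$, then $W_2(\widehat{\boldsymbol D}_\#\widehat\pi,\gamma_1)$ obeys the same bound.*

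Appendix D contains the proof. Like the main theorem of Jiao et al. (2024), the bound separates reconstruction, domain shift and latent sampling. Their pre-training lemma needs a sample size exponential in $D$, whereas ours is polynomial for fixed $\varepsilon$. On the other hand, they also learn the encoder and bound $\eta$, which we do not.

When a Lipschitz decoder is available as well, the autoencoder carries Theorem 8 over to non-Gaussian data.

**Corollary 13.** *Suppose Assumptions 2 and 3 hold with $\varepsilon_{\rm rec}=0$, and that $\boldsymbol D^*$ can be evaluated. Let $p:\mathbb R^D\to\mathbb R^{d'}$ be bounded, with $\|p-f\|_{\widetilde\gamma_1}\le K_D\varepsilon^2\sqrt{d_*}$ for some 1-Lipschitz $f$. Let $\phi$ be the stabilization of $p\circ\boldsymbol D^*/K_D$ with $\sigma=\varepsilon$. Then, for every $\gamma_1$,*
$$\|K_D\,\phi\circ\boldsymbol E-f\|_{\gamma_1}\le C\big(K_D\,\varepsilon\sqrt{d_*}+\Delta+K_D\,\omega(K_E\Delta)\big).$$

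## 6 Conclusion and Future Work

At exponential size, stability under domain shift comes from networks that inherit the Lipschitz constant of their target. At polynomial size this route is closed if tensor PCA is hard. Stability can nevertheless be obtained directly, by resampling the sensitive directions along a path from the origin to the input.

Several questions remain. We do not know whether the exponent $1/4$ in Theorem 4 is sharp. Nor do we know whether the logarithm in $\omega$, or the passage from $\varepsilon^2$ to $\varepsilon$ in (4), can be avoided. Finally, the nested Monte Carlo estimates in our procedure are polynomial but expensive, and a practical version would be of interest.

## Appendix A. Lower Bound on the Lipschitz Constant

Fix an integer $s\ge2/\delta$. Put $r=2s+1$ and $\theta=n^{-1/4+\delta/2}$.

### A.1 The map

An input is a pair $(A,x)$, where $x\in\mathbb R^{n+1}$ and $A$ is a linear map from $(\mathbb R^{n+1})^{\otimes r}$ to $\mathbb R^n$. Thus $d=n(n+1)^r+n+1$. Let
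$$\|A\|_{\rm inj}=\max_{|x_1|=\dots=|x_r|=1}|A(x_1\otimes\dots\otimes x_r)|\le\|A\|_F .$$
Take $\frac1{2(r+1)}$-nets of the $r$ input spheres and of the output sphere. A union bound over these nets gives a constant $\kappa=\kappa(r)$ such that a standard Gaussian $A$ satisfies $\|A\|_{\rm inj}\le\kappa\sqrt n$ with probability $1-o(1)$. Define
$$F(A,x)=\min\Big\{1,\frac{\kappa\sqrt n}{\|A\|_{\rm inj}}\Big\}\;A\Big(\Big(\frac{x}{\max\{|x|,\sqrt n/2\}}\Big)^{\otimes r}\Big).$$
Radial retraction onto a norm ball is 2-Lipschitz in that norm, so $F$ is 2-Lipschitz in $A$. The normalization of $x$ is $2/\sqrt n$-Lipschitz, so $F$ is $2r\kappa$-Lipschitz in $x$. Put
$$L=2+2r\kappa,\qquad f_n=F/L,\qquad\varepsilon=1/(20L).$$
Then $f_n$ is 1-Lipschitz. Under $\pi_0$ we have $F(A,x)=A((x/|x|)^{\otimes r})$ with probability $1-o(1)$.

### A.2 Two nearby inputs with opposite contractions

Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^{n+1}$, and let $u'=u\cos\theta+v\sin\theta$. In the plane that they span, the basis dual to $(u,u')$ is
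$$a=u-v\cot\theta,\qquad a'=v/\sin\theta .$$
Its sum is $b=a+a'=u+v\tan(\theta/2)$.

Expand $b^{\otimes r}=(a+a')^{\otimes r}$ into $2^r$ terms. Let $\xi$ collect the terms in which $a$ is the majority factor, and let $\xi'$ collect the others. Put $U=u^{\otimes r}$ and $U'=u'^{\otimes r}$. Since $a\perp u'$ and $a'\perp u$,
$$\xi+\xi'=b^{\otimes r},\qquad\langle\xi',U\rangle=\langle\xi,U'\rangle=0 .$$

Independently, take a standard Gaussian matrix $A_0$, a vector $e\sim\mathcal N(0,I_n)$, and the norm $\rho$ of a standard Gaussian vector in $\mathbb R^{n+1}$. Define $z=(A,\rho u)$ and $z'=(A',\rho u')$ by
$$A=A_0(I-UU^\top)+e(2\xi'-U)^\top,\qquad A'=A_0(I-U'U'^\top)-e(2\xi-U')^\top .$$

**Lemma 14.** *We have $AU=-e$ and $A'U'=e$. The points $z$ and $z'$ have the same law, and $\|z-z'\|_2\le C_r\theta\sqrt n$.*

*Proof.* The two identities follow from the orthogonality relations above. The map $(u,u',e)\mapsto(u',u,-e)$ preserves the joint law and exchanges $z$ with $z'$. Finally,
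$$A-A'=A_0(U'U'^\top-UU^\top)+e(2b^{\otimes r}-U-U')^\top .$$
The vectors $u,u',b$ are within $\theta$ of one another, so their tensor powers are within $C_r\theta$. Each of the two terms, and also $\rho(u-u')$, therefore has $L^2$ norm at most $C_r\theta\sqrt n$. ∎

### A.3 Each input looks Gaussian

**Lemma 15.** *There is a randomized polynomial-time map from order-$r$ tensors to $\mathbb R^d$ with the following two properties, up to total variation $o(1)$. It sends $\mathsf G$ to $\pi_0$. It sends $n^{(r-1)/4}w^{\otimes r}+\mathsf G$, conditioned on $w_1>0$, to the law of $z$.*

*Proof.* We first describe the law of $z$. The matrix $A_0(I-UU^\top)-eU^\top$ is standard Gaussian and independent of $\rho u$. The matrix $A$ adds $2e\xi'^\top$ to it. Every term of $\xi'$ has more than $s$ factors $a'$. Substituting the formulas for $a$ and $a'$ gives
$$\xi'=\sum_{J\subseteq[r],\ |J|>s}c_J\,v^{\otimes J}\otimes u^{\otimes J^c},\qquad|c_J|\le2^r(\sin\theta)^{-|J|},$$
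with deterministic coefficients $c_J$.

The subspaces $E_J=(u^\perp)^{\otimes J}\otimes u^{\otimes J^c}$ are mutually orthogonal, and they are orthogonal to $U$ when $J\neq\emptyset$. Given $(u,v,e)$, the components of $A^\top e/|e|$ in the spaces $E_J$ with $|J|>s$ are therefore independent tensors
$$2|e|c_J\,v^{\otimes|J|}+\text{standard Gaussian noise}.\tag{6}$$
No other component of $A$ depends on $v$. So it suffices to draw $(u,e,\rho,A_0)$ ourselves and to produce the tensors (6) for a common uniform unit vector $v\perp u$.

We use four operations, each of which preserves standard Gaussian noise. The first two are familiar from Brennan et al. (2018) and Hopkins et al. (2016).

- *Cloning.* If $\mathsf G'$ is fresh noise, then $(\mathsf T\pm\mathsf G')/\sqrt2$ are two copies of $\mathsf T$ with independent noise and with the signal divided by $\sqrt2$.
- *Partial trace.* The map $\mathsf T\mapsto n^{-1/2}\sum_i\mathsf T_{i,i,\cdot}$ lowers the order by two and divides the signal by $\sqrt n$.
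- *Slicing.* The map $\mathsf T\mapsto\mathsf T_{1,\cdot}$ lowers the order by one and multiplies the signal by $w_1=n^{-1/2}$.
- *Attenuation.* For $|\alpha|\le1$, the map $\mathsf T\mapsto\alpha\mathsf T+\sqrt{1-\alpha^2}\,\mathsf G'$ multiplies the signal by $\alpha$.

Make $2^r$ copies, one for each $J$. Reduce the copy for $J$ to order $j=|J|$ by partial traces and at most one slice. Its signal strength is then at least $2^{-r/2}n^{j/4-1/2}$.

The event $|e|\le2\sqrt n$ has probability $1-o(1)$. On this event, the strength required in (6) is at most $C_rn^{1/2+j/4-j\delta/2}$. Since $j>2/\delta$, this is smaller than the available strength for large $n$, and attenuation gives the exact value. Finally, apply one uniformly random isometry from $\mathbb R^n$ onto $u^\perp$ to every mode of every copy. It sends $w$ to a uniform unit vector $v\perp u$.

If the input is pure noise, then all these tensors are independent noise, and the output has law $\pi_0$. ∎

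*Proof of Theorem 4.* Suppose that $\operatorname{Lip}(\phi_n)<n^{1/4-\delta}$ for infinitely many $n$, and consider only those $n$. Define
$$\mathrm{err}(A,x)=\big|L\phi_n(A,x)-A\big((x/|x|)^{\otimes r}\big)\big| .$$
Run the map of Lemma 15, and then a test that accepts when $\mathrm{err}\le\sqrt n/4$ and rejects when $\mathrm{err}\ge\sqrt n/2$. Since $\phi_n$ is efficient and has a polynomial Lipschitz constant, polynomial precision suffices, up to an event of probability $o(1)$. The result is a randomized circuit of polynomial size. Assumption 1 applies to it, because its random bits can be fixed.

We have $\|L\phi_n-F\|_{\pi_0}\le\sqrt n/20$. By Markov's inequality, the circuit rejects pure noise with probability at most $1/25+o(1)$. By Assumption 1, the same holds for the spiked tensor. Conditioning on $w_1>0$ at most doubles this probability. Hence
$$\mathbb P\big(\mathrm{err}(z)\ge\sqrt n/2\big)\le2/25+o(1),$$
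and the same bound holds for $z'$.

By Lemma 14 and Markov's inequality, the following all hold with positive probability: both errors are below $\sqrt n/2$, $|e|\ge\frac34\sqrt n$, and $|z-z'|\le C_r\theta\sqrt n$. On this event,
$$L\,|\phi_n(z)-\phi_n(z')|\ge2|e|-\sqrt n\ge\sqrt n/2 .$$
Thus $\operatorname{Lip}(\phi_n)\ge n^{1/4-\delta/2}/C_r$, which is a contradiction for large $n$. ∎

## Appendix B. Stabilization Error

### B.1 The bridge and the flow length

Let $Z\sim\pi$, and let $Y$ be a Brownian bridge from $0$ to $Z$. We use its Föllmer representation (Föllmer, 1985; Lehec, 2013).

Given $Z$, the bridge has drift $(Z-Y_s)/(1-s)$. The conditional law of $Z$ given the path up to time $s$ depends only on $Y_s$. Moreover, $(Z,Y_s/\sqrt s)$ has the law of $(X_1,X_{\sqrt s})$. Projecting the drift onto the filtration of $Y$ therefore gives
$$dY_s=u_s\,ds+dW_s,\qquad u_s=\mathbb E\Big[\frac{Z-Y_s}{1-s}\,\Big|\,Y_s\Big]=v^*(Y_s/\sqrt s,\sqrt s),\tag{7}$$
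where $W$ is a Brownian motion in that filtration. The substitution $s=t^2$ yields
$$\ell(\pi)=\int_0^1\|u_s\|_2\,ds,\qquad\|Z-W_1\|_2\le\ell(\pi).\tag{8}$$

*Proof of Lemma 3.* The lower bound follows from (8). Write $x=W_2(\pi,\pi_0)$, which we may assume is positive, and $k(t)=\mathrm{KL}(\pi_t\,|\,\pi_0)$.

The curve $\tau\mapsto\pi_{e^{-\tau}}$ is the Ornstein–Uhlenbeck flow. We use two standard facts about it (Ambrosio et al., 2008, Chapter 11). They are the entropy dissipation identity and the evolution variational inequality:
$$k'(t)=t\,\|v^*(\cdot,t)\|_{\pi_t}^2,\qquad\frac12\frac{d}{d\tau}W_2^2(\pi_{e^{-\tau}},\pi_0)\le-k(e^{-\tau}).$$
The first gives $\int_0^s\|u_{s'}\|_2^2\,ds'=2k(\sqrt s)\le2\,\mathrm{KL}(\pi\,|\,\pi_0)$. The entropy bound follows by Cauchy–Schwarz.

The second gives $\int_0^1k(t)\,dt/t\le x^2/2$. By Fubini's theorem,
$$\int_0^1(1-s)\|u_s\|_2^2\,ds=\int_0^14t\,k(t)\,dt\le2x^2 .$$
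Also $\|u_s\|_2\le\|Z\|_2+\sqrt{d/(1-s)}\le x+2\sqrt{d/(1-s)}$. Split the integral (8) at $1-h$, where $h=x^2/(x^2+d)$, and use Cauchy–Schwarz on the first part:
$$\ell(\pi)\le x\sqrt{2\log(1/h)}+xh+4\sqrt{dh}\le x\Big(\sqrt{2\log(1+d/x^2)}+5\Big)\le6\,\omega(x).\qquad∎$$

### B.2 Proof of Theorem 8

Run the procedure on $Z\sim\pi$, and write $\ell=\ell(\pi)$. Enlarge the filtration of $Y$ by that of $W'$ and by the Monte Carlo samples. These are independent of $Y$, so (7) remains valid. Put $P_s=P_k$ on $[s_k,s_{k+1})$ and $Q_s=I-P_s$. Then (2) becomes
$$d\bar Y_s=Q_su_s\,ds+d\bar W_s,\qquad d\bar W_s=Q_s\,dW_s+P_s\,dW'_s .\tag{9}$$
By Lévy's characterization, $\bar W$ is a Brownian motion.

**Step 1: accuracy of the estimates.** Let $\tau$ be the first time $s<T$ at which $\|\widehat S_k-S_s(\bar Y_s)\|_{\rm op}\ge1$, where $s\in[s_k,s_{k+1})$. Put $\tau=T$ if there is no such time. We show that polynomial parameters give
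$$\mathbb P(\tau<T\mid Z=z)\le B^{-2}\qquad\text{whenever }|z|\le B\sqrt d .\tag{10}$$

We have $\nabla^jq(y)=\sigma^{-j}\,\mathbb E[p(y+\sigma G)\otimes\mathrm{He}_j(G)]$, where $\mathrm{He}_j$ is the Hermite tensor. Bessel's inequality gives $\|\nabla^jq\|_F\le\sqrt{j!}\,B\sigma^{-j}$. Let $\operatorname{clip}$ replace singular values above 1 by 1. It is the Frobenius projection onto a convex set, so it is 1-Lipschitz, and
$$\partial_i\psi=2\langle\nabla q-\operatorname{clip}(\nabla q),\ \partial_i\nabla q\rangle .$$
Hence $\nabla q^\top\nabla q$ and $\nabla\psi$ are bounded and Lipschitz, with polynomial constants. Consequently, for some $\Lambda=\operatorname{poly}(d,B,1/\sigma)$,
$$\|S_s(y)-S_{s'}(y')\|_{\rm op}\le\Lambda\big(|y-y'|+|s-s'|^{1/2}\big).$$

On each grid interval, the displacement of $\bar Y$ is at most the sum of those of $Y$ and $W'$. For $|z|\le B\sqrt d$, Gaussian maximal inequalities bound all these displacements by $B\sqrt d/N+C\sqrt{d\log(2NB)/N}$, except with probability $B^{-2}/2$. For a polynomial $N$, the matrix $S_s(\bar Y_s)$ then changes by at most $1/3$ on each interval.

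To estimate $M_s(y)$ and $\nabla\Psi_s(y)$, average $\nabla q^\top\nabla q$ and $\nabla\psi$ over independent points $y+\sqrt{T-s}\,G$. At each of these points, estimate $\nabla q$ and $\nabla^2q$ by the Hermite formula. All variances are polynomial. Choose the outer sample size first and then the inner one. By Chebyshev's inequality and a union bound, polynomial sizes make every $\widehat S_k$ accurate to $1/3$, except with probability $B^{-2}/2$. This proves (10).

**Step 2: the two subspaces.** Let $s<\tau$, and evaluate all functions at $\bar Y_s$. For $a$ in the range of $Q_s$,
$$a^\top M_sa+\langle\nabla\Psi_s,a\rangle^2=a^\top S_sa\le6|a|^2 .\tag{11}$$
We also claim that
$$\operatorname{rank}P_s\le1+\Psi_s .\tag{12}$$
Let $\Pi$ be the projector onto the vectors in the range of $P_s$ that are orthogonal to $\nabla\Psi_s$. Its rank $j$ is at least $\operatorname{rank}P_s-1$. On its range, $a^\top M_sa=a^\top S_sa\ge4|a|^2$. Hence
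$$H_{T-s}\|\nabla q\,\Pi\|_F^2=\operatorname{tr}(\Pi M_s)\ge4j ,$$
where $\Pi$ is held fixed under $H_{T-s}$. By the definition of $\psi$, we have $\|\nabla q\,\Pi\|_F\le\sqrt j+\sqrt\psi$ everywhere. Minkowski's inequality now gives $2\sqrt j\le\sqrt j+\sqrt{\Psi_s}$, which is (12).

**Step 3: the walk stays close to the bridge.** The function $\Psi$ solves $\partial_s\Psi+\frac12\sum_i\partial_i^2\Psi=0$ and has bounded gradient. By Itô's formula, (9) and (11),
$$\mathbb E\,\Psi_{s\wedge\tau}(\bar Y_{s\wedge\tau})=\Psi_0(0)+\mathbb E\int_0^{s\wedge\tau}\langle\nabla\Psi_{s'},Q_{s'}u_{s'}\rangle\,ds'\le\Psi_0(0)+\sqrt6\,\ell .$$
Next, $d(Y_s-\bar Y_s)=P_su_s\,ds+P_s(dW_s-dW'_s)$. The Itô isometry and (12) give
$$\|Y_\tau-\bar Y_\tau\|_2\le\ell+\sqrt{2\big(1+\Psi_0(0)+\sqrt6\,\ell\big)}\le C\big(1+\sqrt{\Psi_0(0)}+\ell\big).\tag{13}$$

**Step 4: the predictor stays accurate along the walk.** Let $f_\sigma=H_{\sigma^2}f$, which is 1-Lipschitz. Put $g=q-f_\sigma$ and $V_s=H_{T-s}|g|^2$. The procedure cannot observe $V$, but (11) controls its gradient. For $s<\tau$ and $a$ in the range of $Q_s$,
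$$\langle\nabla V_s,a\rangle=2H_{T-s}\langle g,\nabla g\,a\rangle\le2\sqrt{V_s}\Big(\sqrt{a^\top M_sa}+|a|\Big)\le8\sqrt{V_s}\,|a| .$$

Let $\nu(s)=\mathbb E\,V_{s\wedge\tau}(\bar Y_{s\wedge\tau})$. The gradient of $V$ grows at most linearly, and $\sup_s|\bar Y_s|$ is square integrable by (8) and (9). So $\nu$ is bounded, and the stochastic integral in Itô's formula is a martingale. Therefore
$$\nu(s)\le\nu(0)+8\int_0^s\sqrt{\nu(s')}\,\|u_{s'}\|_2\,ds' .$$
This implies $\sqrt{\nu(T)}\le\sqrt{\nu(0)}+4\ell$. By Jensen's inequality, $\nu(0)\le\|p-f\|_{\pi_0}^2$. Hence
$$\|g(\bar Y_T)\,\mathbf 1_{\{\tau=T\}}\|_2\le\|p-f\|_{\pi_0}+4\ell .\tag{14}$$

**Step 5: combining the errors.** Since $\phi(Z)=\mathbb E[q(\bar Y_T)\mid Z]$, it suffices to bound $\|q(\bar Y_T)-f(Z)\|_2$. On the event $\{\tau=T\}$, we use
$$|q(\bar Y_T)-f(Z)|\le|g(\bar Y_T)|+|\bar Y_T-Y_T|+|f_\sigma(Y_T)-f(Z)| .$$
The first two terms are controlled by (14) and (13). For the third, write $Z=Y_T+(W_1-W_T)+\int_T^1u_s\,ds$. The increment $W_1-W_T$ is independent of $Y_T$ and has covariance $\sigma^2I_d$. The Gaussian Poincaré inequality gives
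$$\|f_\sigma(Y_T)-f(Z)\|_2\le\sigma\sqrt{d_*}+\ell .$$

On the event $\{\tau<T\}$, we use instead
$$|q(\bar Y_T)-f(Z)|\le2B+|(p-f)(W_1)|+|Z-W_1| .$$
By (10), Markov's inequality and (8),
$$B\,\mathbb P(\tau<T)^{1/2}\le1+\|Z\|_2/\sqrt d\le2+\ell .$$
This event therefore contributes at most $4+\|p-f\|_{\pi_0}+3\ell$. This proves (3).

**Step 6: the remaining claims.** Let $h=\sum_jh_j$ be the Hermite decomposition of $h\in L^2(\pi_0)$ by degree. Mehler's formula gives $H_{\sigma^2}h(\sqrt T\,x)=\sum_jT^{j/2}h_j(x)$. Hence the seminorm $[h]$ defined below satisfies
$$[h]^2:=\mathbb E\|\nabla H_{\sigma^2}h(\sqrt T\,G)\|_F^2=\sum_{j\ge1}jT^{j-1}\|h_j\|_{\pi_0}^2\le\sigma^{-2}\|h\|_{\pi_0}^2 .\tag{15}$$
Since $\|\nabla f_\sigma\|_{\rm op}\le1$, we have $\psi\le\|\nabla g\|_F^2$. Therefore
$$\sqrt{\Psi_0(0)}\le[p-f]\le\|p-f\|_{\pi_0}/\sigma .\tag{16}$$
Together with (1) and (3), this gives (4).

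Finally, the procedure sees $z$ only through $(Y_s)_{s\le T}$. For two inputs $z$ and $z'$, these paths have relative entropy $T|z-z'|^2/(2\sigma^2)$. Pinsker's inequality and $|q|\le B$ give $\operatorname{Lip}(\phi)\le B/\sigma$. ∎

## Appendix C. Generalization Error

### C.1 Proof of Theorems 11 and 6

Let $\Pi_K$ be the projection in $L^2(\pi_0)$ onto polynomials of degree at most $K$, and let $(h_\alpha)$ be the orthonormal Hermite basis. Hypercontractivity gives $\|P(G)\|_4^2\le3^K\|P(G)\|_2^2$ for polynomials $P$ of degree at most $K$. By Minkowski's inequality, the same holds for vector-valued polynomials.

From $m$ samples, form
$$\widehat p=\sum_{|\alpha|\le K}\Big(\frac1m\sum_{i=1}^mR_ih_\alpha(Z_i)\Big)h_\alpha .$$
By Cauchy–Schwarz, $\mathbb E\|\widehat p-\Pi_K\bar f\|_{\pi_0}^2\le(d+1)^K3^K\Gamma^2/m$. For $m=\operatorname{poly}(d^K,\Gamma)$, we thus have $\|\widehat p-\Pi_K\bar f\|_{\pi_0}\le1$ with probability at least $0.95$, also after rounding the coefficients. We work on this event, on which $\|\widehat p\|_{\pi_0}\le\Gamma+1$.

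Let $p$ be $\widehat p$ followed by the projection onto the ball of radius $B=3^K(\Gamma+1)^2$. Since $|p-\widehat p|\le|\widehat p|^2/B$, hypercontractivity gives $\|p-\widehat p\|_{\pi_0}\le1$. For any 1-Lipschitz map $f$, it follows that
$$p-f=(\Pi_Kf-f)+h,\qquad\|h\|_{\pi_0}\le\|\bar f-f\|_{\pi_0}+2 .$$
The Hermite components of $f$ satisfy $\sum_jj\|f_j\|_{\pi_0}^2=\mathbb E\|\nabla f(G)\|_F^2\le d_*$. Take $\sigma=\varepsilon$. By (1) and (15),
$$\|\Pi_Kf-f\|_{\pi_0}^2\le\frac{d_*}{K+1}\le\varepsilon^2d_*,\qquad[\Pi_Kf-f]^2\le T^Kd_*\le\varepsilon^2d_* .$$
Multiplying $m$ by $\varepsilon^{-2}$ and $B$ by $\varepsilon^{-1}$ replaces the constant 2 in the bound on $h$ by $2\varepsilon$. Then (15) and (16) give
$$\|p-f\|_{\pi_0}+\sqrt{\Psi_0(0)}\le C\big(\varepsilon\sqrt{d_*}+\varepsilon^{-1}\|\bar f-f\|_{\pi_0}\big).$$

By Theorem 8, the stabilization $\phi$ of $p$ satisfies the bound of Theorem 11. Lemma 16 below replaces $\phi$ by a transformer. By (8), this adds at most $C+\ell(\pi)$ to the error. This proves Theorem 11.

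For Theorem 6, take $R=f(Z)$. Gaussian concentration of the 1-Lipschitz function $|f|$ gives $\|R\|_4\le C\sqrt{d_*}$. ∎

### C.2 Auxiliary lemma

**Lemma 16.** *For the clipped polynomial $p$ above, one can construct a transformer $\widehat\phi$ in time $\operatorname{poly}(d^K,d',\Gamma)$ such that, with probability at least $0.99$,*
$$|\widehat\phi(z)-\phi(z)|\le C+|z|/\sqrt d\qquad\text{for all }z .$$
*Here $\phi$ is a stabilization of $p$ that satisfies Theorem 8.*

*Proof.* **Step 1: finite precision.** The proof of Theorem 8 uses only two properties of the estimates: $\widehat S_k$ is determined by the past, and (10) holds. We may therefore compute $\widehat S_k$ from rounded path values and rounded Monte Carlo samples. We may also replace it by the nearby matrix that an approximate eigendecomposition diagonalizes exactly. Given the projectors, (2) is linear in the increments, so rounding errors in $\bar Y$ only add up.

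Let $\phi$ be the resulting stabilization. For rational $z$, the rounded paths can be sampled up to any inverse polynomial total variation error. So a randomized Boolean circuit of polynomial size outputs a vector of norm at most $2B$ whose mean is within 1 of $\phi(z)$.

**Step 2: fixing the randomness.** Let $\rho=3B\sqrt{dd'}$. Take a grid in $[-2\rho,2\rho]^d$ with rational mesh $\beta$, where $\beta$ is at most, and comparable to, $\sigma/(B\sqrt d)$. The logarithm of the number of grid points is polynomial. Average polynomially many runs of the circuit with independently drawn, fixed random bits, as in Adleman (1978). By Hoeffding's inequality, with probability $0.99$ the resulting deterministic circuit is within 2 of $\phi$ at every grid point.

**Step 3: real inputs.** ReLU units simulate Boolean gates exactly on binary inputs. Let $J=\lceil3Bd\sqrt{d'}\rceil$. For each $j\in\{0,\dots,J-1\}$, encode every coordinate of $z$ in unary, using ReLU ramps that rise from 0 to 1 on the intervals
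$$\big(\beta(i+j/J),\ \beta(i+(j+1)/J)\big),\qquad|i|\le2\rho/\beta .$$
These intervals are disjoint. So, for each $z$, at most $d$ values of $j$ give an encoding that is not binary. For $z\in[-\rho,\rho]^d$, every other $j$ encodes a grid point within $2\beta\sqrt d$ of $z$. At that point $\phi$ differs from $\phi(z)$ by at most 2, because $\operatorname{Lip}(\phi)\le B/\sigma$.

Apply the circuit to each encoding, clip its output coordinates to $[-2B,2B]$, and average over $j$. This is a ReLU network, and hence a transformer. On $[-\rho,\rho]^d$ its error is at most $4+3Bd\sqrt{d'}/J\le5$. Elsewhere its error is at most $3B\sqrt{d'}\le|z|/\sqrt d$. ∎

## Appendix D. End-to-end Error

The map $\boldsymbol D^*\circ\boldsymbol E-\mathrm{id}$ is $(1+K_DK_E)$-Lipschitz. An optimal coupling of $\gamma_1$ and $\widetilde\gamma_1$ therefore gives
$$\|\boldsymbol D^*\circ\boldsymbol E-\mathrm{id}\|_{\gamma_1}\le\sqrt{\varepsilon_{\rm rec}}+(1+K_DK_E)\Delta,\qquad W_2(\boldsymbol E_\#\gamma_1,\pi_0)\le K_E\Delta .\tag{17}$$

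*Proof of Theorem 12.* Apply Theorem 11 with $f=\boldsymbol D^*/K_D$. Conditional Jensen's inequality gives $\|\bar f-f\|_{\pi_0}\le\sqrt{\varepsilon_{\rm rec}}/K_D$. By (17), the law $\pi$ of $\widehat z$ satisfies $W_2(\pi,\pi_0)\le\eta+K_E\Delta$. By Lemma 3,
$$\|\widehat{\boldsymbol D}(\widehat z)-\boldsymbol D^*(\widehat z)\|_2\le C\big(K_D\,\varepsilon\sqrt d+\varepsilon^{-1}\sqrt{\varepsilon_{\rm rec}}+K_D\,\omega(\eta+K_E\Delta)\big).$$
Again by (17),
$$\|\boldsymbol D^*(\widehat z)-y\|_2\le K_D\eta+\sqrt{\varepsilon_{\rm rec}}+(1+K_DK_E)\Delta .$$
Adding the two bounds and using $\omega(x)\ge x$ gives (5). For the last assertion, couple $\widehat z\sim\widehat\pi$ optimally with $\boldsymbol E(y)$. ∎

*Proof of Corollary 13.* Since $\varepsilon_{\rm rec}=0$, we have $\widetilde\gamma_1=\boldsymbol D^*_\#\pi_0$. Apply (4) to the 1-Lipschitz map $f\circ\boldsymbol D^*/K_D$ and to $\pi=\boldsymbol E_\#\gamma_1$. By Lemma 3 and (17), this bounds $\|K_D\,\phi\circ\boldsymbol E-f\circ\boldsymbol D^*\circ\boldsymbol E\|_{\gamma_1}$ as required. By (17), the remaining term $\|f\circ\boldsymbol D^*\circ\boldsymbol E-f\|_{\gamma_1}$ is at most $(1+K_DK_E)\Delta$. ∎

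## References

- L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.
- P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.
- J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
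- O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
- S. Goldwasser, M. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. *FOCS*, 2022.
- S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.
- S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. *FOCS*, 2017.
- M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.
- Y. Jiao, Y. Lai, Y. Wang and B. Yan. Convergence analysis of flow matching in latent space with transformers. arXiv:2404.02538, 2024.
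- D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- J. Lange, C. Marcussen and A. Vasilyan. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2013.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.
- A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- D. Murari, T. Furuya and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- W. Nie, B. Guo, Y. Huang, C. Xiao, A. Vahdat and A. Anandkumar. Diffusion models for adversarial purification. *ICML*, 2022.
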